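# A short proof and a correction of an oracle inequality for M-estimation with simulated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the oracle inequality of Rachdi, Fort and Klein for a parameter estimated from $n$ experimental data and $m$ simulations. We show that it is false in the generality in which it is stated. After enlarging one class of functions, we prove the same inequality in a few lines, with no preliminary lemma and no convexity of the contrast. We then recover the original statement for the mean-squared and $L_2$ contrasts, with the original constants, and for the log-contrast with a unimodal kernel.

## Introduction

Suppose that a random quantity $Y$ is known through a small sample $Y_1,\dots,Y_n$, and that a computer code $h(\mathbf X,\theta)$ with random input $\mathbf X$ is to be tuned to imitate it. A feature of the output, such as its mean or its density, usually has no closed form. One therefore approximates it from $m$ runs of the code, and chooses $\theta$ by minimizing an empirical contrast.

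This extension of Huber's M-estimation [2] was proposed by Rachdi, Fort and Klein [5]. Their main result, Theorem 2.1 of [5], bounds the excess risk by terms of order $n^{-1/2}$ and $m^{-1/2}$ and a bias. They later published a risk bound for this framework in [6]. We have not compared the two texts, and all our comments concern [5]. We know of no proof by other authors and of no earlier correction.

**The theorem of [5] cannot be proved at full strength, because it is false.** Its proof integrates an inequality against a signed measure. We give two counterexamples, one for each kind of norm that the theorem allows. In the first, the estimator is not even consistent in risk. We prove instead a corrected theorem for general contrasts, and deduce the original statement in the cases listed in Corollary 2.1.

The tools are classical. Comparing a criterion with the risk uniformly in the parameter is the usual argument of M-estimation [8], and it is also the starting point of [5]. The invariance of the supremum of an empirical process under convex hulls is standard [9]. For the log-contrast we use Koksma's inequality [3], which we reprove. Our first counterexample adapts the random coordinate projection of Shalev-Shwartz, Shamir, Srebro and Sridharan [7]; see Feldman [1] for related constructions based on a maximum. What we add is a contrast that does not depend on the observation at the points where [5] imposes its hypothesis.

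The paper has five sections. Section 1 gives the setting and Section 2 the results. Section 3 computes the constants, which yields the original statement in particular cases. Section 4 treats model selection. The main proofs are in Section 5.

## 1 General setting

### 1.1 The model

Let $Y_1,\dots,Y_n$ be i.i.d. with law $\mathbb Q$ and density $f$ on $\mathcal Y\subset[-M,M]$. Let $\mathbf X_1,\dots,\mathbf X_m$ be i.i.d. with law $\mathbb P^{\mathbf x}$ on $\mathcal X\subset\mathbb R^d$. A model is a map $h:\mathcal X\times\Theta\to\mathcal Y$, where $\Theta$ is a compact subset of a Euclidean space. The two empirical processes are
$$\mathbb G_n=\sqrt n\,(\mathbb Q_n-\mathbb Q),\qquad \mathbb K_m=\sqrt m\,(\mathbb P^{\mathbf x}_m-\mathbb P^{\mathbf x}).$$
For a signed measure $\mu$, we write $\mu g=\int g\,d\mu$ and $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu g|$.

The *feature space* $\mathbb F$ is either a convex set of real numbers with the absolute value, or a convex set of functions on $\mathcal Y$ with an $L_r$ norm. We regard numbers as constant functions. Put $c=1$ in the first case and $c=(2M)^{1/r}$ in the second, so that
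$$\|u\|_{\mathbb F}\le c\,\sup_{\lambda\in\mathcal Y}|u(\lambda)|.\tag{1}$$

The feature of $h(\mathbf X,\theta)$ is denoted by $\rho_h(\theta)\in\mathbb F$. Given a *weight function* $\tilde\rho:\mathcal Y\to\mathbb F$, its plug-in estimator is
$$\rho_h^m(\theta)=\frac1m\sum_{j=1}^m\tilde\rho(h(\mathbf X_j,\theta)).$$

### 1.2 Model performance

A *contrast* is a map $\Psi:\mathbb F\times\mathcal Y\to\mathbb R$ such that each function $\Psi(\rho):=\Psi(\rho,\cdot)$ is $\mathbb Q$-integrable. The *risk* is
$$\mathcal R(h,\theta)=\mathbb Q\,\Psi(\rho_h(\theta)).$$
Two assumptions are made in [5].

**Assumption 1.1.** For each $y$, the map $\rho\mapsto\Psi(\rho,y)$ is convex and $L_\Psi(y)$-Lipschitz, with $A_\Psi=\mathbb QL_\Psi<\infty$.

**Assumption 1.2.** For some sequence $b_h(m)\to0$,
$$\sup_{\theta\in\Theta}\|\mathbb E\,\tilde\rho(h(\mathbf X,\theta))-\rho_h(\theta)\|_{\mathbb F}<b_h(m).\tag{2}$$

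Our counterexamples satisfy both assumptions. Our upper bounds use only (2) and the following consequence of Assumption 1.1:
$$|\mathbb Q\Psi(\rho_1)-\mathbb Q\Psi(\rho_2)|\le A_\Psi\|\rho_1-\rho_2\|_{\mathbb F}\qquad(\rho_1,\rho_2\in\mathbb F).\tag{3}$$
As in [5], the general statements presuppose that minimizers exist and that the quantities considered are measurable.

## 2 Inverse problem

The estimator and its excess risk are
$$\hat\theta\in\operatorname*{Argmin}_{\theta\in\Theta}\ \mathbb Q_n\Psi(\rho_h^m(\theta)),\qquad \mathcal E=\mathcal R(h,\hat\theta)-\inf_{\theta\in\Theta}\mathcal R(h,\theta).$$

### 2.1 Main results

Let $\mathcal C\subset\mathbb F$ be the set of finite convex combinations of the weights $\tilde\rho(\lambda)$, $\lambda\in\mathcal Y$. Consider the classes
$$\begin{aligned}
\mathcal P&=\{\mathbf x\mapsto\tilde\rho(h(\mathbf x,\theta))(\lambda):\ \theta\in\Theta,\ \lambda\in\mathcal Y\},\\
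\mathcal W&=\{\Psi(\tilde\rho(\lambda)):\ \lambda\in\mathcal Y\},\\
\mathcal V&=\{\Psi(\rho):\ \rho\in\mathcal C\}\ \supset\ \mathcal W.
\end{aligned}$$
The first two are those of [5]. Like $\mathcal W$, the class $\mathcal V$ does not depend on the model $h$.

Fix $\varepsilon\in(0,1/2)$. A *tightness constant* for $\mathcal W$ is a number $\bar K_{\mathcal W}>0$ such that
$$\mathbb P(\|\mathbb G_n\|_{\mathcal W}\le\bar K_{\mathcal W})\ge1-\varepsilon\quad\text{for all }n\ge1.$$
We define $\bar K_{\mathcal V}$ in the same way, and $\bar K_{\mathcal P}$ with $\mathbb K_m$ in place of $\mathbb G_n$. The dependence of the constants on $\varepsilon$ is omitted from the notation.

**Original statement** ([5], Theorem 2.1). *Suppose that Assumptions 1.1 and 1.2 hold and that the sequences $\|\mathbb G_n\|_{\mathcal W}$ and $\|\mathbb K_m\|_{\mathcal P}$ are tight. Then, with probability at least $1-2\varepsilon$,*
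$$\mathcal E\le\frac{K_1}{\sqrt n}\Big(1+\sqrt{\frac nm}\,(K_2+B_m)\Big),\tag{4}$$
*where $K_1,K_2$ depend on $\bar K_{\mathcal W},\bar K_{\mathcal P},A_\Psi,M,r$, and $B_m$ is a bias factor.*

The values given in the proof in [5] are
$$K_1=2\bar K,\qquad K_2=\frac{cA_\Psi\bar K_{\mathcal P}}{\bar K},\qquad B_m=\frac{\sqrt m\,A_\Psi b_h(m)}{\bar K},\tag{5}$$
with $\bar K=\bar K_{\mathcal W}$. In particular $B_m=o(\sqrt m)$.

**Theorem 2.1 (Corrected oracle inequality).** *Assume (2) and (3), and let $\bar K_{\mathcal V}$ and $\bar K_{\mathcal P}$ be tightness constants. With probability at least $1-2\varepsilon$,*
$$\mathcal E\le\frac{2\bar K_{\mathcal V}}{\sqrt n}+2A_\Psi\Big(\frac{c\,\bar K_{\mathcal P}}{\sqrt m}+b_h(m)\Big).$$
*This is (4) with the constants (5) and $\bar K=\bar K_{\mathcal V}$.*

**Corollary 2.1.** *The original statement, with tightness assumed only for $\mathcal W$ and $\mathcal P$, is true in the following cases, even if Assumption 1.1 is weakened to (3).*

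1. *The set $\tilde\rho(\mathcal Y)$ is convex, and the contrast is arbitrary.*
2. *$\Psi(\rho,y)=\phi(\rho)+\ell(\rho,y)$ with $\ell$ affine in $\rho$, and the weight is arbitrary. This includes the mean-squared and $L_2$ contrasts.*
3. *$\Psi$ is the log-contrast and the weight is a unimodal kernel, in the setting of Section 3.3.*

*In cases 1 and 2, the constants are exactly those of [5].*

Some restriction of this kind is unavoidable.

**Theorem 2.2 (Counterexamples).** *There are two settings satisfying all the hypotheses of the original statement, with an unbiased plug-in estimator, in which every choice of $\hat\theta$ behaves as follows.*

*(a) The norm is the $L_2$ norm, $0\le\Psi\le1$, $L_\Psi=2$, and for all $n,m$,*
$$\mathbb P(\mathcal E=1/16)\ge(1-2^{1-m})\big(1-(3/4)^n\big).$$

*(b) The feature is scalar, namely an exceedance probability, and for all large $n$ and all $m\ge n$,*
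$$\mathbb P\big(\mathcal E\ge n^{-1/4}/500\big)\ge0.3.$$

*In each setting the original statement fails for $\varepsilon=0.1$, whatever the constants $K_1,K_2$ and the sequence $B_m=o(\sqrt m)$.*

### 2.2 Some comments

*The faulty step.* Convexity gives
$$\Psi(\rho_h^m(\theta))\le\frac1m\sum_{j=1}^m\Psi\big(\tilde\rho(h(\mathbf X_j,\theta))\big).$$
Display (32) of [5] applies $\mathbb G_n$ to both sides and keeps the inequality. But $\mathbb G_n$ is a signed measure and does not preserve order. In case 2 of Corollary 2.1 the two sides differ by a constant, which $\mathbb G_n$ annihilates, and this is why the conclusion survives there.

*The simplification.* The proof in [5] uses two preliminary lemmas, the convexity step and a decomposition through several auxiliary criteria. Ours is a single uniform bound on the difference between the criterion and the risk. It uses no outside result, and neither do cases 1 and 2 of the corollary.

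*Varying constants.* The proof treats one pair $(n,m)$ at a time. It therefore allows tightness constants that decrease with the sample size, as [5] does; in case 3, use the value of $\bar K_{\mathcal W}$ at $n=1$. It also allows a bandwidth depending on $m$, with the classes and constants attached to that bandwidth.

## 3 About the constants in Theorem 2.1

### 3.1 Constant $A_\Psi$

The values found in Section 3.1 of [5] satisfy (3). The last two refer to the $L_2$ norm and require $f\in L_2$.

- *Mean-squared contrast*, $\Psi(\rho,y)=(y-\rho)^2$ with $\mathbb F\subset[-M,M]$. The derivative in $\rho$ is bounded by $A_\Psi=4M$.
- *$L_2$-contrast*, $\Psi(\rho,y)=\|\rho\|_2^2-2\rho(y)$ with $\|\rho\|_2\le B$ on $\mathbb F$. The difference in (3) is $\langle\rho_1+\rho_2-2f,\rho_1-\rho_2\rangle$, so $A_\Psi=2(B+\|f\|_2)$.
- *Log-contrast*, $\Psi(\rho,y)=-\log\rho(y)$ with $\rho\ge\eta>0$ for all $\rho\in\mathbb F$. The left side of (3) is at most $\eta^{-1}\int|\rho_1-\rho_2|f$, so $A_\Psi=\|f\|_2/\eta$.

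### 3.2 Constant $\bar K_{\mathcal V}$ in cases 1 and 2

**Proposition 3.1.** *In cases 1 and 2 of Corollary 2.1, $\|\mathbb G_n\|_{\mathcal V}=\|\mathbb G_n\|_{\mathcal W}$. Hence one may take $\bar K_{\mathcal V}=\bar K_{\mathcal W}$.*

*Proof.* In case 1, $\mathcal V=\mathcal W$. In case 2, let $\rho=\sum_jp_j\tilde\rho(\lambda_j)$ be a convex combination. Since $\mathbb G_n$ vanishes on constants and $\ell$ is affine,
$$\mathbb G_n\Psi(\rho)=\sum_jp_j\,\mathbb G_n\Psi(\tilde\rho(\lambda_j)).$$
The right side is at most $\|\mathbb G_n\|_{\mathcal W}$ in absolute value. The reverse inequality follows from $\mathcal W\subset\mathcal V$. □

Case 1 contains every continuous scalar weight on an interval $\mathcal Y$. In case 2, take $\ell=y^2-2\rho y$ for the mean-squared contrast and $\ell=-2\rho(y)$ for the $L_2$-contrast.

### 3.3 Constant $\bar K_{\mathcal V}$ for the log-contrast

Let $\mathcal Y=[-M,M]$, and take the log-contrast of Section 3.1, with $A_\Psi=\|f\|_2/\eta$. Let $\tilde\rho(\lambda)=K_b(\cdot-\lambda)$, where $K_b=b^{-1}K(\cdot/b)$. We assume that $K$ is a probability density, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

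We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [4]. For an i.i.d. real sample, $D_n=\sup_t|\mathbb G_n\mathbf 1_{(-\infty,t]}|$ satisfies
$$\mathbb P(D_n>s)\le2e^{-2s^2}\qquad(s>0,\ n\ge1).\tag{6}$$

**Proposition 3.2.** *In this setting one may take*
$$\bar K_{\mathcal V}=\frac{A_\Psi^2\,e^{\bar K_{\mathcal W}}}{M}\sqrt{\tfrac12\log(2/\varepsilon)}.$$

*Proof.* We first recall Koksma's inequality: if $g$ has total variation $v$ on $\mathcal Y$, then $|\mathbb G_ng|\le vD_n$. Indeed, write $g=g(-M)+g_+-g_-$, where $g_\pm$ are nondecreasing, vanish at $-M$ and satisfy $g_+(M)+g_-(M)=v$. Then
$$g_\pm=\int_0^{g_\pm(M)}\mathbf 1_{\{g_\pm>s\}}\,ds.$$
Each set $\{g_\pm>s\}$ is the trace on $\mathcal Y$ of a half-line, so its $\mathbb G_n$-measure is at most $D_n$ in absolute value.

Each weight has total variation at most $2K_b(0)$, hence so does each $\rho\in\mathcal C$. The logarithm is $\eta^{-1}$-Lipschitz on $[\eta,\infty)$, and therefore
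$$\|\mathbb G_n\|_{\mathcal V}\le\frac{2K_b(0)}{\eta}\,D_n.\tag{7}$$

It remains to bound this factor by the permitted quantities. By the Jensen and Cauchy–Schwarz inequalities, for every $\lambda$,
$$\mathbb Q\log\tilde\rho(\lambda)\le2\log\int f\sqrt{\tilde\rho(\lambda)}\le2\log\|f\|_2.$$
The event $\{\|\mathbb G_1\|_{\mathcal W}\le\bar K_{\mathcal W}\}$ is not empty. So there is a point $y\in\mathcal Y$ such that
$$\log K_b(y-\lambda)\le\bar K_{\mathcal W}+2\log\|f\|_2\quad\text{for all }\lambda\in\mathcal Y.$$
Taking $\lambda=y$ gives $K_b(0)\le e^{\bar K_{\mathcal W}}\eta^2A_\Psi^2$. Moreover $2M\eta\le\int_{\mathcal Y}\tilde\rho(\lambda)\le1$. The factor in (7) is thus at most $A_\Psi^2e^{\bar K_{\mathcal W}}/M$, and (6) concludes. □

## 4 Model selection

The proof of Theorem 4.1 in [5] relies on the same faulty step, and the same correction applies.

Let $\mathcal H$ be a family of models sharing $\mathcal Y$, $\tilde\rho$ and $\Psi$. For $h\in\mathcal H$, let $\hat\theta_h$ be the estimator of Section 2, and put
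$$u_h=\rho_h^m(\hat\theta_h),\qquad\widetilde{\rm pen}(h)=\mathcal R(h,\hat\theta_h)-\mathbb Q\Psi(u_h).$$
Given a penalty ${\rm pen}$, let $\hat h$ minimize $\mathbb Q_n\Psi(u_h)+{\rm pen}(h)$ over $\mathcal H$.

**Theorem 4.1.** *Let $\bar K_{\mathcal V}$ be a tightness constant and suppose that ${\rm pen}\ge\widetilde{\rm pen}$. With probability at least $1-\varepsilon$,*
$$\mathcal R(\hat h,\hat\theta_{\hat h})\le\inf_{h\in\mathcal H}\Big(\mathcal R(h,\hat\theta_h)+({\rm pen}-\widetilde{\rm pen})(h)\Big)+\frac{2\bar K_{\mathcal V}}{\sqrt n}.$$

## 5 Proofs

### 5.1 Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* By the definition of $\mathcal P$, the function $\rho_h^m(\theta)-\mathbb E\,\tilde\rho(h(\mathbf X,\theta))$ is bounded at every point by $\|\mathbb K_m\|_{\mathcal P}/\sqrt m$. Hence (1) and (2) give, for every $\theta$,
$$\|\rho_h^m(\theta)-\rho_h(\theta)\|_{\mathbb F}\le\delta:=\frac{c\,\|\mathbb K_m\|_{\mathcal P}}{\sqrt m}+b_h(m).$$
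Since $\rho_h^m(\theta)\in\mathcal C$, inserting $\mathbb Q\Psi(\rho_h^m(\theta))$ and using (3) gives
$$\big|\mathbb Q_n\Psi(\rho_h^m(\theta))-\mathcal R(h,\theta)\big|\le\Delta:=\frac{\|\mathbb G_n\|_{\mathcal V}}{\sqrt n}+A_\Psi\delta.$$
Therefore, for every $\theta$,
$$\mathcal R(h,\hat\theta)\le\mathbb Q_n\Psi(\rho_h^m(\hat\theta))+\Delta\le\mathbb Q_n\Psi(\rho_h^m(\theta))+\Delta\le\mathcal R(h,\theta)+2\Delta.$$
So $\mathcal E\le2\Delta$. Outside two events of probability at most $\varepsilon$ each, $\|\mathbb G_n\|_{\mathcal V}\le\bar K_{\mathcal V}$ and $\|\mathbb K_m\|_{\mathcal P}\le\bar K_{\mathcal P}$. □

*Proof of Corollary 2.1.* Apply Theorem 2.1 with the value of $\bar K_{\mathcal V}$ given by Proposition 3.1 or 3.2. □

### 5.2 Proof of Theorem 2.2

In both settings the two samples are independent, and the feature of a law $\mu$ is $\int\tilde\rho\,d\mu$. The plug-in estimator is then unbiased, so Assumption 1.2 holds with $b_h(m)=1/m$.

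**Part (a).**

*The setting.* Let $Y$ be uniform on $\mathcal Y=[0,1]$, and let $\mathbb F$ be the closed unit ball of $L_2[0,1]$. The functions $e_k(t)=\sqrt2\cos(\pi kt)$, $k\ge1$, are orthonormal. Put $S_1=[0,1/4]$. For $k\ge2$, let $S_k$ be the set of points whose $k$-th binary digit is $1$. Let $\Pi_y$ be the orthogonal projection onto the closed span of $\{e_k:y\in S_k\}$, and define
$$\Psi(\rho,y)=\max\big(\|\rho\|_2^2,\ \|\Pi_y\rho\|_2\big).$$

Put $\theta_1=1/2$ and $\theta_k=1/2+1/k$ for $k\ge2$. The set $\Theta=\{\theta_k:k\ge1\}$ is compact. Let $\tilde\rho(\theta_k)=e_k$, and $\tilde\rho=0$ outside $\Theta$. Finally, let $X$ be uniform on $\{0,1\}$ and $h(x,\theta)=x\theta$. With $\bar X=m^{-1}\sum_jX_j$, we have
$$\rho_h(\theta_k)=e_k/2,\qquad\rho_h^m(\theta_k)=\bar Xe_k.$$

*The hypotheses.* On $\mathbb F$, the contrast is a maximum of two convex $2$-Lipschitz functions, so Assumption 1.1 holds. Every weight has norm $0$ or $1$. Thus $\mathcal W$ consists of the constant functions $0$ and $1$, and $\|\mathbb G_n\|_{\mathcal W}=0$. The variable $\|\mathbb K_m\|_{\mathcal P}=\sqrt{2m}\,|\bar X-1/2|$ has second moment $1/2$, so this sequence is tight too.

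*The excess risk.* For $0\le t\le1$,
$$\Psi(te_k,y)=t^2+t(1-t)\mathbf 1_{S_k}(y).$$
Hence $\mathcal R(h,\theta_k)=(1+\mathbb Q(S_k))/4$, which is $5/16$ for $k=1$ and $6/16$ for $k\ge2$. The criterion at $\theta_k$ equals
$$\bar X^2+\bar X(1-\bar X)\,\mathbb Q_n(S_k).$$
The events $\{\mathbb Q_n(S_k)=0\}$, $k\ge2$, are independent and each has probability $2^{-n}$. Almost surely one of them occurs, so the criterion attains its minimum, equal to $\bar X^2$.

If $0<\bar X<1$ and $\mathbb Q_n(S_1)>0$, then $\theta_1$ is not a minimizer, and $\mathcal E=1/16$. This event has probability $(1-2^{1-m})(1-(3/4)^n)$.

**Part (b).**

*The setting.* Let $Y$ be uniform on $\mathcal Y=[-1,1]$ and $X$ uniform on $[0,1]$. Take $\Theta=\mathbb F=[0,1]$, $h(x,\theta)=\theta-x$ and $\tilde\rho(\lambda)=\mathbf 1_{\{\lambda\ge0\}}$. Then $\rho_h(\theta)=\theta$, and $\rho_h^m$ is the empirical distribution function $F_m$ of the $X_j$. Writing $u=2\rho-1$, define
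$$\Psi(\rho,y)=|y|^{-7/8}(u^2-1)(3+u\operatorname{sgn}y)\quad(y\ne0),\qquad\Psi(\rho,0)=0.$$

*The hypotheses.* For $s=\pm1$ and $|u|\le1$, the polynomial $(u^2-1)(3+su)$ has second derivative $6(1+su)\ge0$ and first derivative bounded by $8$. Since $\mathbb E|Y|^{-7/8}=8$, Assumption 1.1 holds with $L_\Psi(y)=16|y|^{-7/8}$ for $y\neq0$. The class $\mathcal W$ is $\{0\}$. The sequence $\|\mathbb K_m\|_{\mathcal P}=\sqrt m\sup_\theta|F_m(\theta)-\theta|$ is tight by (6).

*The excess risk.* By symmetry of $Y$, $\mathcal R(h,\theta)=24((2\theta-1)^2-1)$. Thus $\mathcal E=24(2\hat\theta-1)^2$. Put
$$T_n=\frac1n\sum_{i=1}^n|Y_i|^{-7/8},\qquad U_n=\frac1n\sum_{i=1}^n|Y_i|^{-7/8}\operatorname{sgn}Y_i.$$
The criterion is $q(2F_m(\theta)-1)$, where $q(u)=(u^2-1)(3T_n+uU_n)$. As $|U_n|\le T_n$, the function $q$ is strictly convex on $[-1,1]$. It vanishes at $\pm1$, so its minimizer $u_n$ is interior. The equation $q'(u_n)=0$ reads $U_n=u_n(6T_n+3u_nU_n)$, whence
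$$|u_n|\ge\frac{|U_n|}{9T_n}.$$
Almost surely, the range of $2F_m-1$ is the whole grid of step $2/m$ from $-1$ to $1$. By strict convexity, a minimizer of $q$ on this grid lies within $2/m$ of $u_n$. Therefore
$$|2\hat\theta-1|\ge\frac{|U_n|}{9T_n}-\frac2m-\frac{2\|\mathbb K_m\|_{\mathcal P}}{\sqrt m}.\tag{8}$$

To bound $|U_n|$ from below, condition on all the $|Y_i|$ and on all the signs except that of the observation closest to $0$. The remaining sign is uniform, and at least one of its two values gives $n|U_n|\ge\max_i|Y_i|^{-7/8}$. Since $\mathbb P(\min_i|Y_i|\le1/n)\ge1-e^{-1}$, we obtain
$$\mathbb P\big(|U_n|\ge n^{-1/8}\big)\ge\frac{1-e^{-1}}2>0.31.$$
By the law of large numbers, $9T_n\to72$. The last two terms of (8) are $O_{\mathbb P}(n^{-1/2})$, uniformly in $m\ge n$. So, for large $n$, we have $|2\hat\theta-1|\ge n^{-1/8}/100$ with probability at least $0.3$. On this event $\mathcal E\ge n^{-1/4}/500$.

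**Conclusion.** If $B_m=o(\sqrt m)$, the right side of (4) tends to $K_1/\sqrt n$ as $m\to\infty$. Take $n$ large, and then $m$ large. In either setting, (4) fails with probability at least $0.3$, which exceeds $2\varepsilon=0.2$. □

### 5.3 Proof of Theorem 4.1

Every $u_h$ belongs to $\mathcal C$. We use ${\rm pen}\ge\widetilde{\rm pen}$ first, and then the definition of $\hat h$. For every $h\in\mathcal H$,
$$\mathcal R(\hat h,\hat\theta_{\hat h})\le\mathbb Q\Psi(u_{\hat h})+{\rm pen}(\hat h)\le\mathbb Q\Psi(u_h)+{\rm pen}(h)+\frac{2\|\mathbb G_n\|_{\mathcal V}}{\sqrt n}.$$
Substitute $\mathbb Q\Psi(u_h)=\mathcal R(h,\hat\theta_h)-\widetilde{\rm pen}(h)$ and take the infimum over $h$. The result holds on the event $\{\|\mathbb G_n\|_{\mathcal V}\le\bar K_{\mathcal V}\}$. □
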